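# Estimating the $H$-measure with little memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H$-measure of a classifier can be maintained quickly if all the data points are stored in one place. In this paper we ask how much memory, or how much communication, is needed to estimate it within $\epsilon$ when they cannot be.

Quantile summaries give an estimate with roughly $\epsilon^{-1}$ memory. We show that this is optimal in one pass, but that a randomized algorithm with a second pass can do polynomially better. For the standard $H$-measure, where the cost ratio follows a beta distribution, $\epsilon^{-4/5}$ memory is sufficient and necessary, up to logarithmic factors. No constant number of further passes helps. More generally, we determine the memory up to logarithmic factors for every cost distribution that satisfies a mild tail condition. The answer is an explicit quantity that always lies between $\epsilon^{-4/5}$ and $\epsilon^{-1}$. The same bounds hold for the communication between two sites that share the data. Consequently, the $H$-measure needs polynomially more communication than AUC, for which $\epsilon^{-2/3}$ is known to suffice.

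**Keywords:** $H$-measure, ROC convex hull, streaming algorithm, communication complexity

## 1 Introduction

The $H$-measure of Hand [10] evaluates a classifier by choosing the best threshold for each cost ratio and averaging the resulting losses. Tatti [19] showed that the measure can be maintained in polylogarithmic time per update. His data structure keeps every data point in a search tree.

Keeping every point is not always an option. For example, the scores and labels may sit in a log that can only be scanned, or they may be collected by several monitors that cannot ship their data to each other. We cannot simply average the measures of the parts, since the best thresholds depend on the whole data. This leads to our question: how much do we have to remember, or transmit, to know the $H$-measure within $\epsilon$?

The natural guess is $\epsilon^{-1}$. Quantile summaries of that size approximate the whole ROC curve, and that much memory turns out to be necessary for the minimum loss at a *single* cost ratio. The guess is correct for one pass, and also for deterministic algorithms. However, with randomness and a second pass, the average over the cost ratios is cheaper to estimate than any one of its terms. For beta distributions we prove the following bounds, which are tight up to logarithmic factors.

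| | one pass | two passes, or any larger constant |
|---|---|---|
| deterministic | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| randomized | $\epsilon^{-1}$ | $\epsilon^{-4/5}$ |

The idea behind the exponent is as follows. The first pass approximates the ROC curve with a coarse accuracy $\eta$. By convexity, the cost ratios fall into about $\eta^{-1/2}$ groups, and the best thresholds of each group are confined to a short piece of the curve. In the hardest case each group contributes an error of $\eta^{3/2}$. The second pass inspects each piece with a randomly chosen accuracy. This does not make the errors smaller, but it makes them independent and unbiased. They then add up to $\eta^{5/4}$ instead of $\eta$, so $\eta=\epsilon^{4/5}$ is enough. For the lower bound we hide an instance of set disjointness under every edge of the ROC convex hull.

Both arguments extend beyond beta distributions. We associate a number $K(\epsilon)$ with each cost distribution. Two passes and about $K(\epsilon)$ memory give an error of at most $\epsilon(1-H)$ for arbitrary class priors, which is the error bound of the approximation algorithm in [19]. Conversely, about $K(\epsilon)$ bits are needed even if the error may be $\epsilon$.

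**Structure:** Section 2 contains the definitions and Section 3 discusses earlier work. We introduce $K(\epsilon)$ in Section 4, give the algorithm in Section 5, and prove the lower bounds in Section 6. Section 7 concludes the paper.

## 2 Preliminaries

The data consists of $n$ points, each with a score in $\{1,\ldots,U\}$ and a label in $\{1,2\}$. Class $i$ has $n_i>0$ points and a prior $\pi_i>0$. The priors are either given or *empirical*, $\pi_i=n_i/n$.

For a threshold $\sigma\in\{0,\ldots,U\}$, let $a(\sigma)$ be the number of class 1 points with score above $\sigma$, and let $b(\sigma)$ be the number of class 2 points with score at most $\sigma$. Write $A=\pi_1a/n_1$ and $B=\pi_2b/n_2$. The loss at cost ratio $c$ is $cA(\sigma)+(1-c)B(\sigma)$.

We will work with the odds $t=c/(1-c)$, whose distribution we denote by $\nu$. Define
$$
g(t)=\min_\sigma\,\bigl(tA(\sigma)+B(\sigma)\bigr),\qquad
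L=\int\frac{g(t)}{1+t}\,d\nu,\qquad
L_{\max}=\int\frac{\min(t\pi_1,\pi_2)}{1+t}\,d\nu .
$$
The $H$-measure is $H=1-L/L_{\max}$. Note that $L\le L_{\max}\le\min(\pi_1,\pi_2)$. Estimating $L$ within $\epsilon L$ is the same as estimating $H$ within $\epsilon(1-H)$.

Throughout, we assume that there are constants $C_0,\gamma>0$ such that
$$
\nu([1/x,x])\ge1-C_0x^{-\gamma}\quad\text{for all }x\ge1. \tag{1}
$$
If $c$ follows a beta distribution with parameters $\alpha,\beta>0$, then $\nu$ has a density proportional to $t^{\alpha-1}(1+t)^{-\alpha-\beta}$, and Eq. 1 holds. It also holds whenever $c$ is bounded away from 0 and 1. Hidden constants may depend on $C_0$ and $\gamma$, and in statements about beta distributions on $\alpha$ and $\beta$. We assume that $\epsilon$ is sufficiently small, and write $\lambda=\log_2(1/\epsilon)$.

Since $\min(1,t)g(1)\le g(t)\le\max(1,t)g(1)$, Eq. 1 gives $L=\Omega(g(1))$, and so
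$$
\frac{g(t)}{1+t}\le g(1)=O(L)\quad\text{for every }t. \tag{2}
$$

**Models.** A streaming algorithm reads the points in an arbitrary order, one or more times. Its memory is the state that it carries from one point to the next. A word has $O(\log(nU/\epsilon))$ bits. After a pass we allow real arithmetic and integration against $\nu$. For beta distributions our integrals reduce to incomplete beta functions.

In the communication model the points are divided between Alice and Bob. They may use public and private coins, and the estimate must be determined by the transcript, which includes the public coins. An $r$-pass algorithm with $M$ bits of memory yields a protocol with $2rM$ bits. Randomized algorithms and protocols must succeed with probability at least $2/3$ on every input.

**Quantile summaries.** The rank of $\sigma$ among $N\le n$ scores is the number of scores that are at most $\sigma$. We use two deterministic one-pass summaries. An *additive summary* with accuracy $\delta$ gives every rank within $\delta N$ and uses $O(\delta^{-1}\log n)$ words [9]. A *relative summary* gives every rank within a factor of $1\pm\delta$ and uses $O(\delta^{-1}\log n\log U)$ words [4].

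## 3 Related work

The algorithms of Tatti for AUC [18, 19] and for the $H$-measure [19] aim at fast updates and store the data. Cormode and Markov [5] and Xu and Cormode [20] evaluate classifiers on distributed data by means of histograms and quantiles. For the $H$-measure, quantile summaries give $\epsilon^{-1}$ memory up to logarithmic factors. We are not aware of a better earlier bound for any number of passes.

Pham et al. [14] find a single threshold with nearly minimal error rate using about $\epsilon^{-1}$ memory, and Ta and Vu [17] prove a matching one-pass lower bound. Our one-pass bound, Proposition 8, is a simple relative of the latter.

The result closest in spirit is due to Gopalan et al. [8]. Two players hold distributions on $\{1,\ldots,U\}$ and estimate the probability that a sample from the first is at least a sample from the second. Gopalan et al. show that $O(\epsilon^{-2/3}\log U)$ bits suffice and that the exponent is optimal. The AUC of data divided between two sites is a convex combination of such probabilities and locally known terms, so the upper bound applies to AUC. Their problems are bilinear in the two inputs. The $H$-measure is not, because it minimizes over thresholds.

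We borrow several ideas. Using one pass to narrow the search in the next goes back to Munro and Paterson [13]. Our grouping of cost ratios is a planar relative of economic cap coverings [2]. Removing bias with a randomly chosen accuracy is due to McLeish [12] and Rhee and Glynn [15]. Finally, Sawettamalya and Yu [16] proved a gap-majority lemma for Boolean functions. Proposition 5 is a variant for real-valued summands, and we claim no novelty for its method.

## 4 Measuring the spread of the costs

An *octave* is an interval $[\tau,2\tau)$, where $\tau=2^i$ for some $i\in\mathbb Z$. Cutting an octave into $2^d$ equal half-open intervals gives the *cells of depth* $d$. The *mass* of a cell $I$ is $\nu(I)$. We define
$$
K(\epsilon)=\max\left\{m2^d \;\middle|\; m\ge1\text{ and there are $m$ cells of depth $d$, each of mass at least }\epsilon2^d\sqrt m\right\},
$$
and set $K(\epsilon)=1$ if there is no such pair $(m,d)$. The masses sum to at most 1, so every such pair satisfies $m^{3/2}2^d\le1/\epsilon$. In particular, $K(\epsilon)\le1/\epsilon$.

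**Proposition 1.** *Write $K=K(\epsilon)$.*

1. *$K\le K(\epsilon/2)\le8K$.*
2. *Any set of at most $8K2^{-d}$ cells of depth $d$ has total mass $O(\epsilon K^{3/2}2^{-d/2})$.*
3. *$K=\Omega(\epsilon^{-4/5})$.*
4. *If, for every $d$, each cell of depth $d$ has mass at most $\kappa2^{-d}$, then $K\le\kappa^{1/5}\epsilon^{-4/5}$.*

*Proof.* (1) The first inequality is immediate. Let $(m,d)$ attain $K(\epsilon/2)$. If $m\ge4$, then $\lfloor m/4\rfloor\ge m/8$ of the cells satisfy the condition for $\epsilon$. If $m\le3$ and $d\ge1$, then the parent of one of the cells shows that $K\ge2^{d-1}\ge m2^d/6$. Otherwise $K(\epsilon/2)\le3$.

(2) Let $D$ be the integer with $K<2^D\le2K$. For $0\le s\le D$, call a cell of depth $D-s$ *heavy* if its mass is at least $\epsilon2^{D-s/2}$. There are fewer than $2^s$ heavy cells of this depth, as otherwise $K\ge2^D$. In particular, no cell of depth $D$ is heavy.

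If $d>D$, then the total mass is at most $8K2^{-d}\cdot2\epsilon K$, and the claim follows since $K2^{-d}<1$.

Let $d=D-s_0$ with $s_0\ge0$, so that the set has at most $8\cdot2^{s_0}$ cells. Split its heavy cells in half until none is left. For each $s<s_0$, this produces at most $2^{s+2}$ cells of depth $D-s$. The total mass is therefore at most
$$
\epsilon2^D\Bigl(8\cdot2^{s_0/2}+\sum_{s<s_0}2^{2+s/2}\Bigr)=O(\epsilon2^{D+s_0/2})=O(\epsilon K^{3/2}2^{-d/2}).
$$

(3) By Eq. 1, some octave has mass $\Omega(1)$. For $d=\lfloor\frac12\log_2K\rfloor$ it consists of $2^d\le K2^{-d}$ cells. Part 2 gives $\epsilon K^{5/4}=\Omega(1)$.

(4) A pair in the definition of $K$ now also satisfies $m^{1/2}4^d\le\kappa/\epsilon$. Hence
$$
m2^d=(m^{3/2}2^d)^{3/5}(m^{1/2}4^d)^{1/5}\le\kappa^{1/5}\epsilon^{-4/5}.\qquad\square
$$

For a beta distribution, $t$ times the density of $\nu$ is bounded. Thus $\kappa=O(1)$ and $K(\epsilon)=\Theta(\epsilon^{-4/5})$. For a single cost ratio, taking $m=1$ gives $K(\epsilon)=\Theta(\epsilon^{-1})$.

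The values in between also occur. Let $\nu$ be uniform on $[1,1+\rho)$, where $\rho\in[\epsilon,1]$ is a power of two. Then $K(\epsilon)=\Theta(\rho^{-1/5}\epsilon^{-4/5})$. The upper bound is part 4, and the lower bound follows by cutting the support into $m=\Theta((\rho/\epsilon)^{2/5})$ cells.

## 5 Estimating the $H$-measure in two passes

In this section we write $K=K(\epsilon)$ and $\eta=1/K$. By Eq. 1, there are $O(\lambda)$ octaves that carry all but $\epsilon$ of the mass. We ignore the other octaves, which by Eq. 2 changes $L$ by $O(\epsilon L)$.

### 5.1 Locating the optimal thresholds

In the first pass we count the labels and build a relative summary with accuracy $\eta/3$ for each class, reversing the order of the scores for class 1. Dividing the answers by $1-\eta/3$, we obtain functions $A_0$ and $B_0$ such that
$$
A\le A_0\le(1+\eta)A\quad\text{and}\quad B\le B_0\le(1+\eta)B.
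$$
Let $q_0(t,\sigma)=tA_0(\sigma)+B_0(\sigma)$ and $g_0(t)=\min_\sigma q_0(t,\sigma)$. Then $g\le g_0\le(1+\eta)g$, and $g_0$ is concave, nondecreasing and nonnegative on $[0,\infty)$. If $g_0(1)=0$, then $L=0$ and we are done, so assume otherwise.

Stopping here with $\eta=\epsilon$ gives the deterministic one-pass algorithm mentioned in the introduction. We will instead use $g_0$ to decide where to look next.

Fix an octave $[\tau,2\tau)$ and write $\Gamma=g_0(\tau)$. Note that $g_0\le2\Gamma$ on the octave. For a cell $I=[x,x+h)$ of this octave, define
$$
D^-(I)=g_0(x)-g_0(x-h)\quad\text{and}\quad D^+(I)=g_0(x+2h)-g_0(x+h).
$$
We say that $I$ is *flat* if $D^-(I)-D^+(I)\le\eta\Gamma$. Starting from the octave, we split cells in half until all of them are flat. We call the resulting cells *leaves*.

**Proposition 2.** *An octave has at most $8K2^{-d}$ leaves of depth $d$, and every leaf satisfies $2^d<4K$.*

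*Proof.* By concavity, $D^-(I)-D^+(I)\ge0$. The sum of these differences over the cells of depth $d$ telescopes. With $h=\tau2^{-d}$, it is at most
$$
g_0(\tau+h)-g_0(\tau-h)\le2\bigl(g_0(\tau)-g_0(\tau-h)\bigr)\le2h\Gamma/\tau,
$$
where we used concavity and $g_0(0)\ge0$. So fewer than $2K2^{-d}$ cells of depth $d$ are not flat. A leaf is either the octave itself or one of the two children of a cell that is not flat. Both claims follow. $\square$

A threshold $\sigma$ is a *candidate* for a leaf $I$ if $q_0(t,\sigma)\le(1+\eta)g_0(t)$ for some $t\in I$. A threshold that is truly optimal for some $t\in I$ is a candidate, because it satisfies $q_0(t,\sigma)\le(1+\eta)g(t)$. Let $\sigma^-$ and $\sigma^+$ be the smallest and the largest candidate. The next proposition shows that little data lies between them.

**Proposition 3.** *Let $I$ be a leaf of depth $d$. For every $t\in I$,*
$$
t\bigl(A(\sigma^-)-A(\sigma^+)\bigr)+B(\sigma^+)-B(\sigma^-)\le34\cdot2^d\eta\Gamma .
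$$

*Proof.* Write $I=[x,x+h)$, where $h=\tau2^{-d}$. Let $\sigma$ be a candidate, witnessed by $t'\in I$. Then
$$
q_0(t',\sigma)\le g_0(t')+2\eta\Gamma\le4\Gamma. \tag{3}
$$
The line $q_0(\cdot,\sigma)$ has slope $A_0(\sigma)$ and lies above $g_0$. Evaluating it at $x-h$ and at $x+2h$ gives
$$
\frac{g_0(x+2h)-g_0(t')-2\eta\Gamma}{x+2h-t'}\le A_0(\sigma)\le\frac{g_0(t')-g_0(x-h)+2\eta\Gamma}{t'-x+h}.
$$
Both denominators are at least $h$, so concavity implies
$$
D^+(I)-2\eta\Gamma\le hA_0(\sigma)\le D^-(I)+2\eta\Gamma .
$$
Since $I$ is flat, we have $\tau\bigl(A_0(\sigma^-)-A_0(\sigma^+)\bigr)\le5\cdot2^d\eta\Gamma$.

Now let $t'$ be the witness of $\sigma^+$. Eq. 3 gives $q_0(t',\sigma^+)\le q_0(t',\sigma^-)+2\eta\Gamma$. As $t'<2\tau$, it follows that
$$
B_0(\sigma^+)-B_0(\sigma^-)\le(10\cdot2^d+2)\eta\Gamma .
$$

Replacing $A_0$ with $A$ adds at most $\eta\tau A_0(\sigma^+)$ to the first bound, and replacing $B_0$ with $B$ adds at most $\eta B_0(\sigma^-)$ to the second. By Eq. 3, both amounts are at most $4\eta\Gamma$. Since $t<2\tau$, the expression in the claim is at most
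$$
\bigl(2(5\cdot2^d+4)+10\cdot2^d+6\bigr)\eta\Gamma\le34\cdot2^d\eta\Gamma.\qquad\square
$$

### 5.2 Removing the bias

Let $I$ be a leaf of depth $d$. A *level $j$ summary* of $I$ consists of the exact counts $a(\sigma^+)$ and $b(\sigma^-)$ and, for each class, an additive summary of the scores in $(\sigma^-,\sigma^+]$ with accuracy $2^{-d-j}/34$. We can build it during the second pass using $O(2^{d+j}\log n)$ words.

By Proposition 3, this summary gives $tA(\sigma)+B(\sigma)$ within $2^{-j}\eta\Gamma$ for all $t\in I$ and all $\sigma\in[\sigma^-,\sigma^+]$. This range contains the optimal thresholds. Minimizing over it yields a function $g_{I,j}$ that is within $2^{-j}\eta\Gamma$ of $g$ on $I$. Define
$$
L_I=\int_I\frac{g(t)}{1+t}\,d\nu\quad\text{and}\quad L_{I,j}=\int_I\frac{g_{I,j}(t)}{1+t}\,d\nu .
$$
Eq. 2 implies $\Gamma/(1+\tau)=O(L)$, and so
$$
|L_{I,j}-L_I|=O\bigl(2^{-j}\eta\,\nu(I)L\bigr). \tag{4}
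$$

Algorithm 1 selects a base level for each leaf according to its mass, and corrects the result with one randomly chosen finer level.

> **Algorithm 1:** estimates $L$ in two passes.
>
> 1. First pass: compute $A_0$ and $B_0$. If $g_0(1)=0$, return 0.
> 2. Split the octaves into leaves.
> 3. For each leaf $I$, of depth $d$:
>    - compute $\sigma^-$ and $\sigma^+$;
>    - let $j_I$ be the smallest integer $j\ge0$ with $2^j\ge\lambda\nu(I)/(\epsilon\sqrt{2^dK})$;
>    - draw $X_I\in\{1,2,\ldots\}$ independently, with $\Pr(X_I=x)=2\cdot3^{-x}$.
> 4. Second pass: for each leaf $I$, build the summaries of levels $j_I$, $j_I+X_I-1$ and $j_I+X_I$.
> 5. Return $\sum_IL'_I$, where $L'_I=L_{I,j_I}+\frac12\,3^{X_I}\bigl(L_{I,j_I+X_I}-L_{I,j_I+X_I-1}\bigr)$.

**Proposition 4 (Upper bound).** *For given or empirical priors, the $H$-measure can be estimated within $\epsilon(1-H)$ by a randomized two-pass algorithm that uses*
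$$
O\bigl(K(\epsilon)(\lambda^3+\log U)\log n\bigr)
$$
*words. For beta distributions this is $\epsilon^{-4/5}$ up to logarithmic factors.*

*Proof.* Fix a leaf $I$ of depth $d$, and write $j=j_I$. By Eq. 4, the following series converges absolutely and
$$
\mathbb E\,L'_I=L_{I,j}+\sum_{x\ge1}\bigl(L_{I,j+x}-L_{I,j+x-1}\bigr)=L_I .
$$
Eq. 4 and the choice of $j$ also give
$$
\operatorname{Var}L'_I\le\sum_{x\ge1}3^x\,O(4^{-x})\bigl(2^{-j}\eta\,\nu(I)L\bigr)^2=O\Bigl(\frac{2^d\epsilon^2L^2}{K\lambda^2}\Bigr).
$$

Group the leaves by octave and depth. By Proposition 2 and $K\le1/\epsilon$, there are $O(\lambda^2)$ groups, and a group of depth $d$ has at most $8K2^{-d}$ leaves. The variables $L'_I$ are independent, so their sum has variance $O(\epsilon^2L^2)$. By Chebyshev's inequality, the error is $O(\epsilon L)$ with probability at least $5/6$.

Next we bound the memory. The first pass uses $O(K\log n\log U)$ words. Since $\mathbb E\,2^{X_I}=O(1)$, a leaf uses $O(2^{d+j_I}\log n)$ words in expectation, and
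$$
2^{d+j_I}\le2^d+\frac{2\lambda2^{d/2}}{\epsilon\sqrt K}\,\nu(I).
$$
By Proposition 1(2), these bounds sum to $O(\lambda K)$ over a group. The second pass therefore uses $O(\lambda^3K\log n)$ words in expectation. We abort if the chosen levels require more than six times this bound, which happens with probability at most $1/6$.

Finally, we run the algorithm with $\epsilon$ divided by a suitable constant. By Proposition 1(1), this changes $K$ by only a constant factor. $\square$

The algorithm also applies when the data is divided among several sites. Each site summarizes its own points, and a coordinator adds up the rank estimates. Both kinds of error guarantee are preserved under addition. So two rounds suffice, with the bound of Proposition 4 on the communication per site.

## 6 Bounding the memory from below

In this section the priors are empirical, and we require only an additive error of $\epsilon$ in $H$. In all our instances $n$ and $U$ are polynomial in $1/\epsilon$. Repeating every point equally often does not change $H$, so the bounds also hold for arbitrarily long streams.

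We need the following fact about sums of disjointness instances. Its proof is given in the Appendix.

**Proposition 5.** *There is an absolute constant $C_1$ with the following property. Let $m\ge1$ be a power of two, $\Lambda\ge2$, and $k\ge C_1\log\Lambda$. Let $f_1,\ldots,f_m$ be functions of two subsets of $\{1,\ldots,k\}$ such that $f_i(x,y)=0$ if $x\cap y=\emptyset$, and $1\le f_i(x,y)\le\Lambda$ otherwise. Suppose that Alice holds $x_1,\ldots,x_m$ and Bob holds $y_1,\ldots,y_m$. Then estimating $\sum_if_i(x_i,y_i)$ within $\sqrt m/40$ requires $\Omega(mk/\log\Lambda)$ bits.*

### 6.1 Hiding sets under the convex hull

We will construct a ROC convex hull with $m$ edges that are known to both players. The curve crosses the $i$th edge if and only if $x_i$ and $y_i$ intersect. A crossing affects only the cost ratios that nearly match the slope of that edge, so the effects of the crossings add up.

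**Proposition 6.** *Let $m\ge1$ and $\tau>0$ be powers of two, and let $k\ge2$ be an integer. Let $t_1<\cdots<t_m$ be multiples of $1/(12k)$ in $[1,2]$ that are at least $2/k$ apart. Assume that for every $i$,*
$$
\nu\bigl\{t:|t/\tau-t_i|\le\tfrac1{16k}\bigr\}\ge p\quad\text{and}\quad\nu\bigl\{t:|t/\tau-t_i|<\tfrac1k\bigr\}\le p'.
$$
*Write $\Lambda=64p'/p$. If $p\ge8000\,\epsilon k\sqrt m$ and $k\ge C_1\log\Lambda$, then estimating $H$ within $\epsilon$ requires $\Omega(mk/\log\Lambda)$ bits of communication.*

*Proof.* We divide the scores into $m$ consecutive blocks. A block consists of a *head* score, then $k$ *slots*, and then a *tail* score. Each slot consists of an *early* score followed by a *late* score.

In block $i$, the head and the tail each receive $4k$ points of class 1. In slot $j$, Alice places two points of class 1 on the early score if $j\in x_i$, and on the late score otherwise. Bob does the same using $y_i$.

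Points of class 2 are placed only on the head, the late scores and the tail. We place them so that their cumulative count within the block is $\lceil t_i(4k+4j+2)\rceil$ after the head and $j$ slots, for $j=0,\ldots,k$, and $12kt_i$ after the tail. All points that do not depend on the inputs are given to Alice.

Consider a threshold in block $i$. Suppose that $v$ points of class 1 and $w$ points of class 2 of the block lie at or below it, and set $z=w-t_iv$. At both ends of the block $z=0$. After the head or a late score, $2t_i\le z<2t_i+1$. Each player who uses the next early score lowers $z$ by $2t_i$. Hence $z\ge0$, except after the early score of a slot $j\in x_i\cap y_i$, where
$$
-4\le z\le-1\quad\text{and}\quad4k\le v\le8k. \tag{5}
$$

Let $P_i(t)$ be the value of $ta+b$ at the end of block $i$, and let $P_0(t)$ be its value at $\sigma=0$. These functions do not depend on the inputs, and $P_i(t)=P_{i-1}(t)-12k(t-t_i)$. At our threshold,
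$$
ta+b-\min(P_{i-1}(t),P_i(t))=
\begin{cases}
z+(12k-v)(t-t_i)&\text{if }t\ge t_i,\\
z+v(t_i-t)&\text{if }t<t_i.
\end{cases}
$$
Let $-\Delta_i(t)\le0$ be the minimum of this expression over the thresholds of the block, including its ends. If $x_i\cap y_i=\emptyset$, then $\Delta_i=0$. Otherwise Eq. 5 shows that

- $\Delta_i(t)\le4$ for all $t$,
- $\Delta_i(t)=0$ if $|t-t_i|\ge1/k$, and
- $\Delta_i(t)\ge1/2$ if $|t-t_i|\le1/(16k)$.

The windows $|t-t_i|<1/k$ are disjoint. If $t$ is in the $i$th window, then $P_j(t)$ decreases up to $j=i-1$ and increases from $j=i$ onwards. Consequently, for every $t$,
$$
\min_\sigma\bigl(ta(\sigma)+b(\sigma)\bigr)=\min_jP_j(t)-\sum_i\Delta_i(t).
$$

We now move the construction to the octave of $\tau$. If $\tau\ge1$, we repeat each class 2 point $\tau$ times. Otherwise we repeat each class 1 point $1/\tau$ times. The resulting data satisfies
$$
nL=F_0-\sum_{i=1}^mF_i,\quad\text{where}\quad F_i=\int\Delta_i(t/\tau)\,\frac{\max(1,\tau)}{1+t}\,d\nu, \tag{6}
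$$
and $F_0$ does not depend on the inputs. The fraction in Eq. 6 lies in $[1/4,2]$ when $t/\tau\in[1/2,3]$. So $F_i$, which depends only on $(x_i,y_i)$, is zero for disjoint sets and lies in $[p/8,8p']$ otherwise. The functions $f_i=8F_i/p$ satisfy the assumptions of Proposition 5.

Both players know $n$ and $L_{\max}$. One of the classes was not repeated, so $nL_{\max}\le\min(n_1,n_2)\le24km$. An estimate of $H$ within $\epsilon$ thus gives $\sum_if_i$ within $192\,\epsilon km/p\le\sqrt m/40$. Proposition 5 completes the proof. $\square$

**Proposition 7 (Lower bound).** *Estimating $H$ within $\epsilon$ requires $\Omega(K(\epsilon)/\lambda^7)$ bits of communication. For beta distributions it requires $\Omega(\epsilon^{-4/5})$ bits. The same bounds, divided by $r$, hold for the memory of an $r$-pass algorithm.*

*Proof.* Consider first a beta distribution. Let $k$ be a power of two, and set $\tau=1$, $m=k/2$ and $t_i=1+2i/k$. The density of $\nu$ lies between two positive constants on $[1/2,3]$. So we can take $p,p'=\Theta(1/k)$, and $\Lambda=O(1)$. The conditions of Proposition 6 then hold for some $k=\Theta(\epsilon^{-2/5})$, which gives the bound $\Omega(k^2)=\Omega(\epsilon^{-4/5})$.

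For a general $\nu$, let $e\ge8$ be the smallest integer with $2^{e-6}\ge C_1\log(64/\epsilon)$, so that $2^e=\Theta(\lambda)$. Set $\epsilon_1=125\cdot4^e\epsilon$. By Proposition 1(3), $K(\epsilon_1)>1$. Hence $K(\epsilon_1)=m_12^d$ for some $m_1$ cells of depth $d$, each of mass at least $\epsilon_12^d\sqrt{m_1}\ge\epsilon$.

By Eq. 1, these cells lie in $O(\lambda)$ octaves. We can therefore choose $m=\Omega(m_1/\lambda)$ of them from one octave $[\tau,2\tau)$ so that no two are adjacent and $m$ is a power of two. In each chosen cell, take a subcell of depth $d+e$ with the largest mass. This mass is at least $p=\epsilon_12^{d-e}\sqrt{m_1}$.

Set $k=2^{d+e-6}$. After division by $\tau$, each subcell has length $1/(64k)$. Let $t_i$ be a multiple of $1/(12k)$ nearest to the left end of the $i$th scaled subcell. The whole subcell is within $\frac1{24k}+\frac1{64k}<\frac1{16k}$ of $t_i$. As the chosen cells are not adjacent, the numbers $t_i$ are at least $2^{-d}-\frac1{12k}\ge2/k$ apart.

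The choice of $\epsilon_1$ gives $p=8000\,\epsilon k\sqrt{m_1}\ge8000\,\epsilon k\sqrt m$. Taking $p'=1$ gives $\Lambda\le64/\epsilon$, and so $k\ge C_1\log\Lambda$. Proposition 6 now yields the bound $\Omega(mk/\lambda)=\Omega(K(\epsilon_1)/\lambda)$. Finally, $\epsilon_1/\epsilon=O(\lambda^2)$, so Proposition 1(1) implies $K(\epsilon)=O(\lambda^6K(\epsilon_1))$. $\square$

### 6.2 One pass and deterministic algorithms

Our last two propositions show that Algorithm 1 needs both its second pass and its randomness.

**Proposition 8.** *For every $\nu$ satisfying Eq. 1, a randomized one-pass algorithm that estimates $H$ within $\epsilon$ needs $\Omega(1/\epsilon)$ bits.*

*Proof.* In the index problem Alice holds $x\in\{0,1\}^k$ and sends one message to Bob, who holds $j$ and must output $x_j$. The message must have $\Omega(k)$ bits [11].

Let $T=O(1)$ be an integer with $\nu([1/T,T])\ge1/2$. For each $i$, Alice gives the algorithm a class 1 point with score $2i-x_i$. She sends the memory to Bob, who adds $Tk$ points of class 2 with score $2j$. Then
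$$
n\,g(t)=\min\bigl(t(k-j+1-x_j),\,Tk\bigr).
$$
For $t\le T$ the first term attains the minimum. So the two possible values of $nL$, both known to Bob, differ by at least $1/(2T+2)$. Since $nL_{\max}\le k$, the estimate reveals $x_j$ whenever $\epsilon k<1/(4T+4)$. $\square$

**Proposition 9.** *For beta distributions, a deterministic $r$-pass algorithm that estimates $H$ within $\epsilon$ needs $\Omega(1/(r\epsilon))$ bits.*

*Proof.* We use the data from the proof of Proposition 6 with $\tau=1$, $m=k/2$ and $t_i=1+2i/k$, so that $p=\Theta(1/k)$. Consider $m$-tuples of subsets of size $k/2$. A greedy choice gives at least $2^{-m}\binom k{k/2}^{m/2}=2^{\Omega(k^2)}$ tuples, any two of which differ in at least $m/2$ positions. Let $\bar x$ be the tuple of the complements of the sets in $x$.

All the inputs $(x,\bar x)$ have $nL=F_0$. For two distinct chosen tuples $x$ and $y$, Eq. 6 shows that the input $(x,\bar y)$ has $nL\le F_0-mp/16$. We have $mp/16=\Omega(1)$, which exceeds $48\epsilon km\ge2\epsilon nL_{\max}$ for a suitable $k=\Theta(\epsilon^{-1/2})$.

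If $(x,\bar x)$ and $(y,\bar y)$ had the same transcript, then so would $(x,\bar y)$, and one of the estimates would be wrong. Hence the transcripts are distinct, and the protocol uses $\Omega(k^2)=\Omega(1/\epsilon)$ bits. $\square$

## 7 Conclusions

We determined, up to logarithmic factors, the memory and the two-party communication needed to estimate the $H$-measure. One pass requires $\epsilon^{-1}$. With two passes the answer is $K(\epsilon)$, and a constant number of further passes does not change it. Beta distributions are usually chosen for their convenient integrals. They also turn out to be as cheap as any cost distribution satisfying Eq. 1 can be, with $K(\epsilon)=\Theta(\epsilon^{-4/5})$.

If $c$ is uniform and the priors are empirical, the decomposition of $L$ over the hull edges in [19] shows that $2L$ is the mean squared error of the isotonic regression of the labels on the scores. Thus $\epsilon^{-4/5}$ is also the complexity of estimating the Brier score after isotonic calibration.

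Our results are asymptotic. We have not optimized the constants or the logarithmic factors, and we have not evaluated the algorithm experimentally.

## Appendix: Estimating a sum of disjointness instances

Here we prove Proposition 5, a variant of the gap-majority lemma of [16]. We use the protocol splitting known from direct sum theorems and XOR lemmas [1, 7], together with standard properties of mutual information [6].

The *information cost* of a protocol $\mathcal P$ with random inputs $(X,Y)$ and transcript $\Pi$ is
$$
\mathrm{IC}(\mathcal P)=I(X;\Pi\mid Y)+I(Y;\Pi\mid X).
$$
It is at most the number of bits communicated.

We use the following result of Braverman [3]. *For every sufficiently large $k$ there is a distribution $\mu$ on pairs of subsets of $\{1,\ldots,k\}$ such that every protocol that decides disjointness with error at most $1/10$ under $\mu$ has information cost $\Omega(k)$ under $\mu$.* This combines his linear bound on the prior-free information complexity of disjointness with his comparison of the prior-free and max-distributional notions.

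*Proof of Proposition 5.* Set $\xi=1/40$. Draw the pairs $(X_i,Y_i)$ independently from $\mu$. For a protocol $\mathcal P$ on some of these pairs, let $S$ be the sum of the corresponding values $f_i(X_i,Y_i)$, and define
$$
V(\mathcal P)=\mathbb E\operatorname{Var}(S\mid\Pi).
$$
This is the smallest mean squared error with which $S$ can be estimated from the transcript.

*Bounding the variance.* Suppose that a protocol with $M$ bits estimates the full sum within $\xi\sqrt m$. Repeat it $O(\log\Lambda)$ times, so that the median $\hat S$ of the estimates fails with probability at most $\xi^4/(4\Lambda^4)$. Call the repeated protocol $\mathcal P_0$.

Let $R=\Lambda^2\sqrt m/\xi$, and let $\phi$ map a number to the nearest point of $[\mathbb ES-R,\mathbb ES+R]$. By independence, $\mathbb E(S-\mathbb ES)^4\le3m^2\Lambda^4$. Hence
$$
\mathbb E(S-\phi(S))^2\le\frac{3m^2\Lambda^4}{R^2}=3\xi^2m,
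\qquad
\mathbb E(\phi(S)-\phi(\hat S))^2\le\xi^2m+\frac{\xi^4}{4\Lambda^4}\,4R^2=2\xi^2m.
$$
It follows that $V(\mathcal P_0)\le10\xi^2m$. Moreover, $\mathrm{IC}(\mathcal P_0)=O(M\log\Lambda)$.

*Splitting a protocol.* Let $\mathcal P$ be a protocol on $2s$ pairs. Divide the pairs into two halves, and write $X=(X',X'')$, $Y=(Y',Y'')$ and $S=S'+S''$. Let $W=(X',Y'')$. We define two protocols on $s$ pairs.

- $\mathcal P'$ has input $(X',Y')$. The players draw $Y''$ publicly, Alice privately draws $X''$ given $Y''$, and they run $\mathcal P$. Alice then announces $\mathbb E[S'\mid\Pi,W]$, rounded to a multiple of $\xi$.
- $\mathcal P''$ has input $(X'',Y'')$. The players draw $X'$ publicly, Bob privately draws $Y'$ given $X'$, and they run $\mathcal P$. Bob then announces $\mathbb E[S''\mid\Pi,W]$, rounded to a multiple of $\xi$.

In both cases the announcing player knows $W$, and the announcement has $O(\log(s\Lambda))$ bits.

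Given $W$, the variables $Y'$ and $X''$ are independent. They remain independent when we also condition on $\Pi$, because the probability of a transcript is a function of $X$ times a function of $Y$. So $S'$ and $S''$ are independent given $(\Pi,W)$. The rounding errors are functions of $(\Pi,W)$, and so each adds at most $\xi^2$ to the mean squared error. Therefore
$$
\begin{aligned}
V(\mathcal P')+V(\mathcal P'')&\le\mathbb E\operatorname{Var}(S'\mid\Pi,W)+\mathbb E\operatorname{Var}(S''\mid\Pi,W)+2\xi^2\\
&=\mathbb E\operatorname{Var}(S\mid\Pi,W)+2\xi^2\le V(\mathcal P)+2\xi^2 .
\end{aligned}
$$

Without the announcements, the information costs of the two protocols are
$$
I(X';\Pi\mid Y)+I(Y';\Pi\mid W)\quad\text{and}\quad I(X'';\Pi\mid W)+I(Y'';\Pi\mid X).
$$
Since $X''$ and $Y'$ are independent given $W$, we have $I(X'';\Pi\mid W)\le I(X'';\Pi\mid X',Y)$ and $I(Y';\Pi\mid W)\le I(Y';\Pi\mid X,Y'')$. The chain rule now gives
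$$
\mathrm{IC}(\mathcal P')+\mathrm{IC}(\mathcal P'')\le\mathrm{IC}(\mathcal P)+O(\log(s\Lambda)).
$$

*Reaching a single pair.* Split $\mathcal P_0$ recursively until there is one protocol for each pair. There are $m-1$ splits, of which $m/(2s)$ produce halves of size $s$. So the values of $V$ of the final protocols sum to at most $12\xi^2m$, and their information costs sum to at most
$$
O(M\log\Lambda)+\sum_{s=1,2,4,\ldots}\frac ms\,O(\log(s\Lambda))=O((M+m)\log\Lambda).
$$

By Markov's inequality, for some $i$ the protocol of the $i$th pair has both $V\le36\xi^2$ and information cost $O((M/m+1)\log\Lambda)$. Declare that the sets intersect if the conditional expectation of $f_i$ given the transcript is at least $1/2$. Since $f_i\in\{0\}\cup[1,\Lambda]$, the answer is wrong with probability at most $4V\le144\xi^2<1/10$.

Braverman's result implies $(M/m+1)\log\Lambda=\Omega(k)$. If $C_1$ is large enough, this gives $M=\Omega(mk/\log\Lambda)$. $\square$
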